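# A Short Convergence Proof for the Budgeted Semi-supervised Support Vector Machine with Removal

Claude

*Autonomous unpublished manuscript*

## Abstract

Budgeted kernel methods discard support vectors during training, and their analysis must account for the resulting error. Le et al. [2016] gave a regret bound for the Budgeted Semi-supervised Support Vector Machine (BS3VM) with the removal strategy, assuming that a coefficient is updated a bounded number of times before its removal. In this paper, we give a short, self-contained proof of that theorem for the same algorithm, under the same assumptions, and with constants no larger than the original ones. Two lemmas take the place of six: a telescoping inequality and an estimate for the budget counters. No independence between maintenance events and removed coefficients is assumed. If the moments in the bound are read as conditional on a removal, the first lemma alone proves the theorem.

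## 1 Introduction

A kernel machine trained by stochastic gradient descent (SGD) may gain support vectors at every iteration. Budgeted methods counter this growth by removing, projecting or merging vectors. Wang et al. [2012] treated such operations as errors in the gradient. They bounded the optimality gap through the average error, building on the logarithmic regret analysis of strongly convex objectives [Hazan et al., 2007, Shalev-Shwartz et al., 2007].

Le et al. [2016] brought this approach to graph-based semi-supervised learning. Their method, BS3VM, has separate budgets for labeled and unlabeled vectors. Their main result, Theorem 7, concerns the removal strategy. It bounds the average regret by a term of order $(\log T+1)/T$ plus a gap built from the products $\mathbb P(Z_t=1)\,\mathbb E[\rho_t^2]^{1/2}$, where $Z_t$ indicates a maintenance step and $\rho_t$ is the rescaled coefficient selected for removal. Six lemmas precede it. They bound the iterates, the gradients, the two kinds of removed coefficients, the gradient error, and finally the mean squared distance to the optimum. Pham et al. [2017] use a similar chain for support vector clustering.

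In this paper, we shorten the analysis by pairing the removal error with the iterate *after* the removal. The squared error then has a favorable sign and can be dropped. Moreover, the iterates and the optimum lie in one ball, so their distance needs no separate recursive estimate. One telescoping sum now proves the theorem whenever the moment of $\rho_t$ is read conditionally on $Z_t=1$, or the two variables are independent.

As printed, however, the moment is unconditional, and both variables depend on the same samples. The inequality $\mathbb E[Z|\rho|]\le\mathbb P(Z=1)\,\mathbb E[\rho^2]^{1/2}$ is false in general, as $\rho=Z$ shows. We obtain the printed statement from one further estimate, which rests on the fact that a strictly increasing counter visits each value at most once.

Several ingredients are borrowed. The gradient-error viewpoint is that of Wang et al. [2012], and the bound on the sum of absolute coefficients is from the supplement of Le et al. [2016]. Pairing an error with the next iterate, and solving the resulting self-bounding inequality, is familiar from inexact proximal methods [Schmidt et al., 2011]. Our covariance computation is a special case of the Margulis–Russo formula [Russo, 1981]. We prove each of these in the form needed.

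## 2 Budgeted Semi-supervised Support Vector Machine

In this section, we recall the problem and the algorithm of Le et al. [2016].

### 2.1 Optimization Problem

The instances $x_1,\dots,x_l$ have labels $y_i\in\{-1,1\}$, and $x_{l+1},\dots,x_{l+u}$ are unlabeled. They form the vertices of a graph with a nonempty edge set $\mathcal E$ and weights $\mu_{ij}\in[0,1]$. As in the original paper, no edge joins two labeled instances, and the feature map $\Phi$ into a Hilbert space satisfies $\|\Phi(x)\|=1$. Write $\Phi_{ij}=\Phi(x_i)-\Phi(x_j)$. For $C,C'>0$, let $\mathbf w^*$ minimize

$$
J(\mathbf w)=\frac12\|\mathbf w\|^2+\frac Cl\sum_{i=1}^l\max\{0,1-y_i\langle \mathbf w,\Phi(x_i)\rangle\}+\frac{C'}{|\mathcal E|}\sum_{(i,j)\in\mathcal E}\mu_{ij}\,|\langle\mathbf w,\Phi_{ij}\rangle| .
$$

### 2.2 SGD-based Solution

The algorithm starts from $\mathbf w_1=\mathbf 0$. Iteration $t$ draws a labeled index $i_t$ and an edge $(j_t,j_t')$ uniformly and independently of the past. Replacing the two averages in $J$ by the sampled terms gives a $1$-strongly convex function $J_t$ with mean $J$. The algorithm uses a subgradient $g_t=\mathbf w_t-v_t$ of $J_t$ at $\mathbf w_t$, where

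$$
v_t=C\alpha_ty_{i_t}\Phi(x_{i_t})+C'\mu_{j_tj_t'}\beta_t\Phi_{j_tj_t'},\qquad |\alpha_t|,|\beta_t|\le1 .
$$

It takes a step of size $1/t$ and stores the result as an expansion $\mathbf w_t-g_t/t=\sum_i\delta_i\Phi(x_i)$.

### 2.3 Budget Maintenance Strategy

Two counters $b_l,b_u$ start at zero and have positive integer budgets $B_l,B_u$. At each iteration, $b_l$ grows by one plus the number of labeled endpoints of the sampled edge, and $b_u$ grows by the number of unlabeled endpoints.

For $k\in\{l,u\}$, let $Z_t^k$ indicate that $b_k>B_k$. In that event, $b_k$ is reset to $B_k$, and a vector with the smallest absolute coefficient in that portion of the model is removed. Denote the selected indices by $l_t$ and $u_t$, and put $\rho_{l_t}=t\delta_{l_t}$ and $\rho_{u_t}=t\delta_{u_t}$. The update is

$$
\mathbf w_{t+1}=\mathbf w_t-\frac{g_t+h_t}{t},\qquad h_t=Z_t^l\rho_{l_t}\Phi(x_{l_t})+Z_t^u\rho_{u_t}\Phi(x_{u_t}). \tag{1}
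$$

This is Algorithm 1 of Le et al. [2016], with their update rule (6) for the removal strategy.

## 3 Convergence Analysis

We state the results here and prove them in the supplementary material below. Fix $T\ge1$ and define

$$
G=2(C+2C'),\qquad \Lambda=\log T+1,\qquad \Delta_t=\|\mathbf w_t-\mathbf w^*\|,\qquad r_t=\mathbb E[J(\mathbf w_t)]-J(\mathbf w^*)\ge0 .
$$

We write $\pi_t^k=\mathbb P(Z_t^k=1)$ for the maintenance rates, and $e_t^l=Z_t^l|\rho_{l_t}|$ and $e_t^u=Z_t^u|\rho_{u_t}|$ for the amounts actually removed.

Lemma 1 controls the regret and the distance to the optimum by the same quantity. Lemma 2 concerns only the counters.

**Lemma 1.** *For the algorithm of Section 2, $\Delta_t\le G$ for all $t$. Moreover, for $1\le s\le T$,*

$$
\sum_{t=1}^s r_t+\frac s2\,\mathbb E[\Delta_{s+1}^2]\;\le\;M:=\frac{G^2\Lambda}{2}+\sum_{t=1}^T\mathbb E\big[(e_t^l+e_t^u)\Delta_{t+1}\big].
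$$

**Lemma 2.** *Let $S_t=X_1+\dots+X_t$, where the $X_i$ are i.i.d. with values in $\{1,2\}$. Let $B$ be a positive integer and $\pi_t=\mathbb P(S_t>B)$. Then*

$$
\sum_{t=1}^T(1-\pi_t)\sqrt{\pi_t/t}\;\le\;\tfrac12\sqrt\Lambda .
$$

Together they give the main theorem. Bound (3) is Theorem 7 of Le et al. [2016], and bound (2) is the sharper form that the proof produces.

**Theorem 3.** *Consider the algorithm of Section 2, and let $m,n,p$ be positive integers. Assume that, before its removal, a labeled coefficient is updated at most $m$ times by vertex sampling and $n$ times by edge sampling, and an unlabeled coefficient is updated at most $p$ times. Put*

$$
H=mC+(n+p)C',\qquad W=H+\sqrt{H^2+(G+H)^2},\qquad \overline{\mathbf w}_T=\frac1T\sum_{t=1}^T\mathbf w_t .
$$

*Then $\mathbb E[J(\overline{\mathbf w}_T)]-J(\mathbf w^*)\le\frac1T\sum_{t=1}^Tr_t$, and*

$$
\frac1T\sum_{t=1}^Tr_t\le\frac{(2G^2+H^2)\Lambda}{2T}+\frac{2G}T\sum_{t=1}^T\Big(\pi_t^l\,\mathbb E[e_t^l]+\pi_t^u\,\mathbb E[e_t^u]\Big) \tag{2}
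$$

$$
\le\frac{(G+H)^2\Lambda}{2T}+\frac WT\sum_{t=1}^T\Big(\pi_t^l\,\mathbb E[\rho_{l_t}^2]^{1/2}+\pi_t^u\,\mathbb E[\rho_{u_t}^2]^{1/2}\Big). \tag{3}
$$

*This holds however $\rho_{l_t}$ and $\rho_{u_t}$ are defined when the corresponding removal does not occur.*

*Remark 4.* Substituting $\Delta_{t+1}\le G$ into Lemma 1 gives at once

$$
\frac1T\sum_{t=1}^Tr_t\le\frac{G^2\Lambda}{2T}+\frac GT\sum_{t=1}^T\Big(\pi_t^l\,\mathbb E\big[|\rho_{l_t}|\,\big|\,Z_t^l=1\big]+\pi_t^u\,\mathbb E\big[|\rho_{u_t}|\,\big|\,Z_t^u=1\big]\Big),
$$

where a term with zero rate is zero. Since $G\le W$, this already proves (3) if its moments are read conditionally on a removal, or if each coefficient is independent of its indicator. This argument uses neither $m,n,p$ nor the rule that triggers maintenance. Lemma 2 is needed only for the unconditional statement without independence.

## 4 Conclusion

We have reproved the regret bound for BS3VM with removal under its original assumptions. The estimates needed from the first five lemmas of Le et al. [2016] all follow from one observation about the coefficients of $t\mathbf w_{t+1}$. Their sixth lemma, which produces the constant $W$, is not needed, and $W$ can be replaced by $2G$, which does not depend on $m,n,p$. The only added ingredient is the counter estimate, which accounts for the dependence between maintenance events and removed coefficients.

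## Supplementary Material

### Proof of Lemma 1

Eq. (1) reads $t\mathbf w_{t+1}=(t-1)\mathbf w_t+v_t-h_t$, which gives the following observation.

> $(\ast)$ In passing from $(t-1)\mathbf w_t$ to $t\mathbf w_{t+1}$, the sampled vertex changes one coefficient by at most $C$, the sampled edge changes two coefficients by at most $C'$ each, and a removal sets a coefficient to zero.

The absolute coefficients of $t\mathbf w_{t+1}$ therefore sum to at most $tG/2$. Hence every iterate has norm at most $G/2$, and $\|g_t\|=\|\mathbf w_t-v_t\|\le G$. By optimality, $-\mathbf w^*$ is a subgradient of the convex $(G/2)$-Lipschitz function $J-\frac12\|\cdot\|^2$. Thus $\|\mathbf w^*\|\le G/2$ and $\Delta_t\le G$.

Now write Eq. (1) as

$$
(\mathbf w_{t+1}-\mathbf w^*)+h_t/t=(\mathbf w_t-\mathbf w^*)-g_t/t .
$$

Taking squared norms and dropping $\|h_t\|^2/t^2$ from the left side gives

$$
\Delta_{t+1}^2-\frac2t\|h_t\|\Delta_{t+1}\le\Delta_t^2-\frac2t\langle g_t,\mathbf w_t-\mathbf w^*\rangle+\frac{G^2}{t^2}.
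$$

Strong convexity gives $\langle g_t,\mathbf w_t-\mathbf w^*\rangle\ge J_t(\mathbf w_t)-J_t(\mathbf w^*)+\frac12\Delta_t^2$. Since $\|h_t\|\le e_t^l+e_t^u$, we obtain

$$
J_t(\mathbf w_t)-J_t(\mathbf w^*)+\frac t2\Delta_{t+1}^2-\frac{t-1}2\Delta_t^2\le\frac{G^2}{2t}+(e_t^l+e_t^u)\Delta_{t+1}.
$$

The samples at iteration $t$ are independent of $\mathbf w_t$, so $J_t(\mathbf w_t)-J_t(\mathbf w^*)$ has mean $r_t$. Take expectations, sum over $t\le s$, and use $\sum_{t\le T}1/t\le\Lambda$. ∎

### Proof of Lemma 2

Let $D_t=B+1-S_t$ with $S_0=0$. Put $D_t^+=\max\{D_t,0\}$ and $Z_t=\mathbb I_{D_t\le0}$, so that $\mathbb E[Z_t]=\pi_t$. Define

$$
a_t=\mathbb P(D_{t-1}=2),\qquad c_t=\mathbb E[\,1/D_t\,;\,D_t>0\,].
$$

Along every path the $D_t$ are distinct integers. Therefore $\sum_{t\le T}a_t\le1$ and $\sum_{t\le T}c_t\le1+\frac12+\dots+\frac1T\le\Lambda$.

Given $X_1,\dots,X_{t-1}$, the variable $Z_t$ is constant unless $D_{t-1}=2$, in which case $Z_t=X_t-1$. Hence $\operatorname{Cov}(Z_t,X_t)=a_t\operatorname{Var}(X_t)\le a_t/4$. Checking the two signs of $D_t$ shows that $\pi_tD_t^+\le(\pi_t-Z_t)D_t$. As $Z_t$ is symmetric in $X_1,\dots,X_t$, it follows that

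$$
\pi_t\,\mathbb E[D_t^+]\le\operatorname{Cov}(Z_t,S_t)=t\operatorname{Cov}(Z_t,X_t)\le ta_t/4 .
$$

By Cauchy–Schwarz, $(1-\pi_t)^2=\mathbb P(D_t>0)^2\le c_t\,\mathbb E[D_t^+]$. Combining the last two bounds and applying Cauchy–Schwarz to the sum,

$$
\sum_{t=1}^T(1-\pi_t)\sqrt{\pi_t/t}\le\frac12\sum_{t=1}^T\sqrt{a_tc_t}\le\frac12\sqrt\Lambda .\qquad∎
$$

### Proof of Theorem 3

The inequality for $\overline{\mathbf w}_T$ follows from the convexity of $J$.

By $(\ast)$ and the assumption on updates, $e_t^k\le H_kZ_t^k$, where $H_l=mC+nC'$ and $H_u=pC'$ sum to $H$. Every edge has at most one labeled endpoint, so each counter has i.i.d. increments in $\{1,2\}$. A counter that is reset to its budget exceeds it again at the next iteration. Thus $Z_t^k=1$ exactly when the first $t$ increments of $b_k$ sum to more than $B_k$, and Lemma 2 applies to $\pi_t^k$.

Lemma 1 gives both $\Delta_{t+1}\le G$ and $\mathbb E[\Delta_{t+1}^2]\le2M/t$ for $t\le T$. Using Cauchy–Schwarz for the second, we get

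$$
\mathbb E[e_t^k\Delta_{t+1}]\le G\,\mathbb E[e_t^k]\qquad\text{and}\qquad\mathbb E[e_t^k\Delta_{t+1}]\le H_k\sqrt{2M\pi_t^k/t}.
$$

Average these two bounds with weights $\pi_t^k$ and $1-\pi_t^k$, and sum over $t\le T$ and $k\in\{l,u\}$. With $A=\sum_{t,k}\pi_t^k\,\mathbb E[e_t^k]$, Lemma 2 and the AM–GM inequality yield

$$
M\le\frac{G^2\Lambda}2+GA+H\sqrt{\frac{M\Lambda}2}\le\frac{G^2\Lambda}2+GA+\frac M2+\frac{H^2\Lambda}4 .
$$

Since $M$ is finite, $\sum_{t\le T}r_t\le M\le(2G^2+H^2)\Lambda/2+2GA$. This is (2).

Finally, $m,n,p\ge1$ implies $G\le2H$. Hence $2G^2+H^2\le(G+H)^2$ and $2G\le G+2H\le W$. Together with $\mathbb E[e_t^l]\le\mathbb E[\rho_{l_t}^2]^{1/2}$ and $\mathbb E[e_t^u]\le\mathbb E[\rho_{u_t}^2]^{1/2}$, this gives (3). ∎
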